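\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\cm}{cm}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{\bf Sign Changes, Twin Frames, and the Cosine Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A redundant frame can be made conic by adjoining the negatives of its vectors or, more economically, by changing some of their signs. We ask how much cosine measure the second method gives up. Let $\tau$ be the largest number such that every unit vector has absolute inner product at least $\tau$ with two of the normalized frame vectors. We prove that the best cosine measure attainable by sign changes lies between $c\tau^3/\sqrt{\log(2/\tau)}$ and $\tau$, regardless of the dimension and the number of vectors. The exponent $3$ is optimal. If ``two'' is replaced by a polynomial in $1/\tau$, then random signs attain $c\tau^2$, which is the optimal order for random signs.
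\end{abstract}

\section{Introduction}

A conic frame, or positive spanning set, represents every vector with non-negative coefficients. Its quality is described by the cosine measure, which is the radius of the largest origin-centered ball in the convex hull of the normalized vectors.

Forstater and Strohmer~\cite{FS} compare several ways of making a frame $F$ conic. Passing to the twin frame $[F,-F]$ always works, but doubles the number of vectors. Changing signs keeps the size and the frame bounds. They show that suitable signs exist for every full spark frame that is not a basis, and they compute the probability that random signs succeed. These results do not say how good the signed frame is. We therefore ask:

\begin{quote}
\emph{What property of a frame determines whether sign changes can give it a large cosine measure?}
\end{quote}

There is an immediate obstruction. One signed vector cannot serve both $v$ and $-v$, so every direction has to be well correlated with at least \emph{two} of the lines spanned by $F$. Write $\tau_k$ for the largest correlation that every direction has with at least $k$ of these lines. We show that, up to a power, this is the only obstruction. No tightness, incoherence or spark condition is needed, and all constants are independent of the dimension.

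\begin{enumerate}
\item Some choice of signs has cosine measure at least $c\tau_2^3/\sqrt{\log(2/\tau_2)}$, and none exceeds $\tau_2$ (Theorem~\ref{thm:best}). There are frames for which no choice exceeds $C\tau_2^3$ (Theorem~\ref{thm:cube}).
\item If $\tau_k\ge t$ for $k$ polynomial in $1/t$, then random signs give cosine measure at least $ct^2$ with high probability (Theorem~\ref{thm:random}). For random signs, this order cannot be improved by increasing $k$.
\item However large $k$ is, the best signs may give only $O(\tau_k^{3/2})$ (Theorem~\ref{thm:multi}).
\end{enumerate}

Section~\ref{sec:background} collects definitions, tools and earlier work. Section~\ref{sec:random} proves the main estimate and applies it to random signs. Section~\ref{sec:best} combines that estimate with the plank theorem to treat optimal signs. Section~\ref{sec:examples} constructs the extremal frames.

\section{Mathematical Background}\label{sec:background}

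\subsection{Conic Frames and Their Twins}

Throughout, $F=[f_1,\dots,f_m]$ is a frame of unit vectors in $\R^n$ with $m\ge2$, and repetitions are allowed. An unlabelled norm is Euclidean, or the operator norm for a matrix. We write $x_+=\max(x,0)$, and $c,C$ denote positive absolute constants.

\begin{definition}[$k$-cosine measure~\cite{HJKR}]
For $1\le k\le m$, let $\cm_k(F)$ be the minimum, over unit vectors $v$, of the $k$th largest of the numbers $\ip{f_i}{v}$. The cosine measure is $\cm(F)=\cm_1(F)$.
\end{definition}

If $\cm(F)>0$, then $\conv F$ contains the ball of radius $\cm(F)$ about the origin~\cite[Lemma~5.1]{FS}. For $\eps\in\{\pm1\}^m$, put $\eps F=[\eps_1f_1,\dots,\eps_mf_m]$ and define
\[
\cm^{\pm}(F)=\max_{\eps}\cm(\eps F),\qquad \tau_k=\tau_k(F)=\cm_k([F,-F]).
\]
Thus $\tau_k$ is the minimum over unit $v$ of the $k$th largest of the $|\ip{f_i}{v}|$. In particular $0\le\tau_2\le\tau_1\le1$, and deleting any one vector from $F$ leaves a family whose twin has cosine measure at least $\tau_2$.

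\begin{lemma}\label{lem:upper}
For every frame, $\cm^\pm(F)\le\tau_2$. Equality holds if $F$ consists of two copies of one frame.
\end{lemma}

\begin{proof}
Suppose $\cm(\eps F)=\gamma>0$. For a unit vector $v$, there are $i,j$ with $\eps_i\ip{f_i}{v}\ge\gamma$ and $\eps_j\ip{f_j}{-v}\ge\gamma$. These indices are distinct, so $\tau_2\ge\gamma$. For the equality, give the two copies opposite signs.
\end{proof}

\subsection{Tools from Convex Geometry and Probability}

\begin{theorem}[Ball's Plank Theorem~\cite{Ball}]\label{thm:plank}
Let $\phi_1,\dots,\phi_m$ be linear functionals of norm one on a finite-dimensional real normed space, and let $b_i\ge0$ satisfy $\sum_i b_i\le1$. There is a point $w$ in the unit ball with $|\phi_i(w)|\ge b_i$ for all $i$.
\end{theorem}

For independent uniform signs $\xi_i$ and vectors $z_i$ in a Euclidean space, put $Z=\sum_i\xi_iz_i$ and $\rho^2=\sum_i\|z_i\|^2$. The sharp Khintchine--Kahane inequality~\cite{LO} and the bounded differences inequality~\cite{BLM} give
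\begin{equation}\label{eq:rad}
\rho/\sqrt2\le\E\|Z\|\le\rho,\qquad
\Pp\{\|Z\|>\rho(1+u)\}\le e^{-u^2/2}\quad(u\ge0).
\end{equation}
We also use the standard symmetrization and contraction inequalities for Rademacher sums~\cite[Chapter~11]{BLM}, and the following lemma, which is proved in the appendix.

\begin{lemma}\label{lem:sum}
If $v^1,\dots,v^r$ are independent copies of a random unit vector, then $\E\|v^1+\dots+v^r\|\ge\sqrt r/4$.
\end{lemma}

\subsection{Previous Work on Sign Changes and Coverings}

The qualitative statement that $\cm^\pm(F)>0$ if and only if $\tau_2>0$ is classical. In the language of oriented matroids, a configuration has a totally cyclic reorientation exactly when it has no coloop~\cite{OM}. For graphs this is Robbins' theorem~\cite{Robbins}. The closest quantitative result that we know is also about graphs. Chv\'atal and Thomassen~\cite{CT} orient any graph so that every edge on a cycle of length $k$ lies on a directed cycle whose length is bounded in terms of $k$ alone. Our main theorem can be viewed as a Euclidean counterpart.

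For random signs, the probability of being conic is given by Wendel's formula~\cite{Wendel,FS}. Counting the subsets cut out by half-spaces, as for $\eps$-nets~\cite{HW}, shows that random signs give cosine measure at least $\tau_k$ once $k\ge Cn\log(em/n)$. The inclusions for random convex hulls in~\cite{HLO} and the quantitative Steinitz theorem in~\cite{IN} also involve the dimension. Erasure robustness of conic frames is studied in~\cite{HJKR,MHLM}. Splitting a multiple covering into two coverings is a well-known problem, and it can be impossible at every multiplicity if the covering sets may not be enlarged~\cite{PP}.

Dimension-free selection theorems for frames were proved by Marcus, Spielman and Srivastava~\cite{MSS} and recently by Dai and Kosov~\cite{DK}. They concern sums of powers of the coefficients of a tight frame of short vectors. Here the frame is arbitrary and the quantity is a one-sided maximum. We know of no earlier lower bound for $\cm^\pm(F)$ in terms of $\tau_2$ alone.

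Three ideas below are borrowed. Conditioning on a small amount of information in order to reduce a covariance is a standard device; see Eldan~\cite{Eldan}. Adding vectors whose large coordinates rarely overlap is the gliding hump argument by which $\ell_2$ fails to embed in $c_0$. The sampling in Lemma~\ref{lem:few} is Maurey's empirical method, which also underlies the dimension-free theorems of~\cite{ABMT}.

\section{Random Sign Changes}\label{sec:random}

\subsection{Sums of Badly Covered Directions}

Suppose that random signs often leave some direction badly covered. We will add $r$ independent copies of such a direction. The sum has length at least of order $\sqrt r$, yet it turns out to have small inner product with all but a few vectors of the twin frame.

It is convenient to allow arbitrary pairs of vectors. Let $P=\{1,\dots,m\}\times\{\pm1\}$, and let $(g_p)_{p\in P}$ be vectors of norm at most one. A sign vector $\eps$ \emph{selects} the vectors $g_{i,\eps_i}$. Sign changes correspond to $g_{i,\pm1}=\pm f_i$. A maximum over the empty set is taken to be zero.

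\begin{lemma}[Summation Lemma]\label{lem:key}
Let $D\ge100$ and $1\le r\le\sqrt D$ be integers, and let $\gamma\ge0$. Let $(\eps,v)$ be a finitely supported random pair, with $\eps\in\{\pm1\}^m$ and $\|v\|=1$, such that
\begin{enumerate}
\item[(a)] $\Pp\{\eps=x\}\le e^D2^{-m}$ for every sign vector $x$;
\item[(b)] almost surely, at most $D$ indices $i$ satisfy $\ip{g_{i,\eps_i}}{v}>\gamma$.
\end{enumerate}
Then one can assign to each value of $v$ a set $J(v)\subseteq P$, with $|J(v)|\le D^4$, so that the following holds. If $v^1,\dots,v^r$ are independent copies of $v$, and $U=\sum_a v^a$ and $J=\bigcup_aJ(v^a)$, then
\[
\E\max_{p\notin J}\ip{g_p}{U}_+\le2r\gamma+28 .
\]
\end{lemma}

\begin{proof}
For $j\ge0$ put $d_j=2^jD$. In the first two steps we fix $j$ and write $d=d_j$ and $s=d^4$.

\step{Step 1: an approximation with few values.}
The matrix $\Sigma=\E vv^\top$ has trace one, so its eigenvalues after the first $d$ are at most $1/d$. Let $\Pi$ be the projection onto its first $\min(d,n)$ eigenvectors. Round the coordinates of $\Pi v$ in this eigenbasis toward zero to multiples of $1/d$, and call the result $\hat v$. Then $\hat v$ takes at most $(2d+1)^d$ values, and $\|\Pi v-\hat v\|^2\le1/d$.

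Define $v_j=\E[v\mid\hat v]$. This is a function of $v$ with $\|v_j\|\le1$ and $\E(v-v_j)=0$. Conditional expectation minimizes mean square error, so for $\|g\|\le1$,
\begin{equation}\label{eq:var}
\E\ip{g}{v-v_j}^2\le\E\ip{g}{v-\hat v}^2
\le2\,\E\ip{g}{v-\Pi v}^2+\frac2d\le\frac4d .
\end{equation}

\step{Step 2: the approximation has few large inner products.}
Set
\[
h_j(x)=\max\Big\{\sum_p\alpha_p\ip{g_p}{x}:\ 0\le\alpha_p\le\frac1s,\ \sum_p\alpha_p\le1\Big\}.
\]
Let $J_j(v)$ consist of $s$ indices $p$ for which $\ip{g_p}{v_j}$ is largest, with $J_j(v)=P$ if $|P|\le s$. Averaging over $J_j(v)$ shows that
\begin{equation}\label{eq:outside}
\ip{g_p}{v_j}\le h_j(v_j)\qquad\text{for }p\notin J_j(v).
\end{equation}

For each value of $\hat v$, fix a vector $\alpha$ attaining $h_j(v_j)$. Put
\[
z_i=\alpha_{i,1}g_{i,1}-\alpha_{i,-1}g_{i,-1},\qquad Z_\alpha=\sum_i\eps_iz_i .
\]
Then $\sum_i\|z_i\|^2\le2\sum_p\alpha_p^2\le2/s$, and
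\[
\sum_p\alpha_pg_p=2\sum_i\alpha_{i,\eps_i}g_{i,\eps_i}-Z_\alpha .
\]
Let $Z^*$ be the maximum of $\|Z_\alpha\|$ over all the vectors $\alpha$ that we fixed. By (b),
\[
\sum_p\alpha_p\ip{g_p}{v}\le2\gamma+\frac{2D}{s}+Z^* .
\]
Take the $\alpha$ belonging to $\hat v$ and condition on $\hat v$. This gives
\[
h_j(v_j)\le2\gamma+\frac{2D}{s}+\E[Z^*\mid\hat v].
\]
By (a), \eqref{eq:rad} and a union bound,
\[
\Pp\big\{Z^*>\sqrt{2/s}\,(1+u)\big\}\le e^D(2d+1)^de^{-u^2/2}\le e^{2d^2-u^2/2}.
\]
Integrating over $u\ge2d$ yields $\E Z^*\le\sqrt{2/s}\,(2d+2)\le4/d$. Hence
\begin{equation}\label{eq:excess}
\E\big(h_j(v_j)-2\gamma\big)_+\le\frac5{d_j}.
\end{equation}

\step{Step 3: the remainders rarely accumulate.}
Fix $p$ and $j$, and let $X=\ip{g_p}{v-v_j}$. Then $\E X=0$ and $|X|\le2$. For $\lambda=\frac14\log d_j$, equation \eqref{eq:var} gives
\[
\E e^{\lambda X}\le1+\frac{e^{2\lambda}-1-2\lambda}{4}\,\E X^2\le1+d_j^{-1/2}.
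\]
Since $r\le d_j^{1/2}$, Markov's inequality shows that for each $a$,
\[
\Pp\Big\{\sum_{b\ne a}\ip{g_p}{v^b-v^b_j}>24\Big\}\le e\,d_j^{-6}.
\]
Let $\mathcal B$ be the event that this sum exceeds $24$ for some $j\ge0$, some $a$, and some $p\in J_{j+1}(v^a)$. The set $J_{j+1}(v^a)$ has at most $16d_j^4$ elements and is independent of $(v^b)_{b\ne a}$. Therefore
\begin{equation}\label{eq:bad}
\Pp(\mathcal B)\le\sum_{j\ge0}16e\,r\,d_j^{-2}\le\frac{58r}{D^2}.
\end{equation}

\step{Step 4: the first level at which an index appears.}
Take $J(v)=J_0(v)$, and put
\[
\Delta=\sum_{b=1}^r\sum_{j\ge0}\big(h_j(v_j^b)-2\gamma\big)_+ .
\]
By \eqref{eq:excess}, $\E\Delta\le10r/D\le1$.

Let $p\notin J$. Since $J_j(v)=P$ for large $j$, there is a least $j\ge0$ such that $p\in J_{j+1}(v^a)$ for some $a$. Then $p\notin J_j(v^b)$ for every $b$. Outside $\mathcal B$, equation \eqref{eq:outside} gives
\begin{align*}
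\ip{g_p}{U}&=\sum_b\ip{g_p}{v_j^b}+\ip{g_p}{v^a-v^a_j}+\sum_{b\ne a}\ip{g_p}{v^b-v_j^b}\\
&\le(2r\gamma+\Delta)+2+24 .
\end{align*}
On $\mathcal B$ we use $\ip{g_p}{U}\le r$. By \eqref{eq:bad}, this contributes at most $58r^2/D^2\le1$ to the expectation. The lemma follows.
\end{proof}

\subsection{A Dimension-Free Bound for Random Signs}

\begin{theorem}[Random signs]\label{thm:random}
Let $0<t\le1$ and $k\ge(121/t)^{20}$.
\begin{enumerate}
\item If $\tau_k(F)\ge t$ and $\eps$ is uniformly random, then
\[
\Pp\Big\{\cm(\eps F)\le\frac{t^2}{30000}\Big\}\le e^{-\lfloor k^{1/5}\rfloor}.
\]
\item If $\cm_k(F)\ge t$, then $F$ splits into two conic frames, each with cosine measure at least $t^2/30000$.
\end{enumerate}
\end{theorem}

\begin{proof}
Use $g_{i,\pm1}=\pm f_i$ for the first part. Use $g_{i,1}=f_i$ and $g_{i,-1}=0$ for the second. In both cases, every $x\in\R^n$ satisfies $\ip{g_p}{x}\ge t\|x\|$ for at least $k$ indices $p$. Set
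\[
r=\lceil(120/t)^2\rceil,\qquad D=\lfloor k^{1/5}\rfloor,\qquad\gamma=\frac1{2r}.
\]
Then $D\ge r^2$, $rD^4<k$ and $\gamma>t^2/30000$.

Let $\Omega$ be the set of sign vectors for which some unit vector has inner product at most $\gamma$ with all selected vectors. Suppose that $\Omega$ has probability at least $e^{-D}$. Choose $\eps$ uniformly from $\Omega$, and let $v$ be such a unit vector for $\eps$. Lemma~\ref{lem:key} applies. Since $|J|<k$, some $p\notin J$ has $\ip{g_p}{U}\ge t\|U\|$. By Lemma~\ref{lem:sum},
\[
30\le\frac{t\sqrt r}{4}\le t\,\E\|U\|\le2r\gamma+28=29,
\]
a contradiction. Thus $\Omega$ has probability less than $e^{-D}$, which proves the first part.

For the second part, choose $\eps$ with $\eps\notin\Omega$ and $-\eps\notin\Omega$, and split $F$ according to the signs.
\end{proof}

The second part says that a covering of the sphere by the caps $\{v:\ip{f_i}{v}\ge t\}$, of multiplicity polynomial in $1/t$, splits into two coverings once $t$ is lowered to $ct^2$. We have not tried to optimize the exponent $20$.

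\section{Optimal Sign Changes}\label{sec:best}

When only $\tau_2$ is known to be large, random signs may well fail to give a conic frame. We will see, however, that for some signs all badly covered directions are detected by one quadratic form of trace one. They can then be repaired by changing a bounded number of signs.

\subsection{Signing a Few Vectors}

\begin{lemma}\label{lem:few}
Suppose $\tau_2>0$. Let $M$ be a positive semidefinite matrix of trace one, and let $D\ge1$ be an integer. There are a set $S$ of at most $D$ indices and signs $(\eta_i)_{i\in S}$ such that every unit vector $v$ satisfies
\[
\max_{i\in S}\big(\eta_i\ip{f_i}{v}\big)_+\ge\frac{\tau_1\tau_2}{6}\sqrt{v^\top Mv}-\frac2{\sqrt D}.
\]
\end{lemma}

\begin{proof}
Write $y_i=\ip{f_i}{v}$.

\step{Step 1: weights that detect $M$.}
Let $x=M^{1/2}\xi$, where $\xi$ is uniform on $\{\pm1\}^n$. Then $\E\|x\|\le1$. Since $\conv[F,-F]$ contains the ball of radius $\tau_1$, we can write $x=\sum_i\beta_i(x)f_i$ with $\sum_i|\beta_i(x)|\le\|x\|/\tau_1$. Put $b_i=\tau_1\E|\beta_i(x)|$. Then $\sum_ib_i\le1$, and by \eqref{eq:rad},
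\begin{equation}\label{eq:weights}
\sum_ib_i|y_i|\ge\tau_1\E|\ip{x}{v}|\ge\frac{\tau_1}{\sqrt2}\sqrt{v^\top Mv}.
\end{equation}

\step{Step 2: a linear dependence that dominates the weights.}
For each $i$, the vector $\tau_2f_i$ lies in $\conv\{\pm f_j:j\ne i\}$. So there is $w\in\ker F$ with $w_i=1$ and $\|w\|_1\le1+1/\tau_2\le2/\tau_2$. In other words, each coordinate functional has norm at least $\tau_2/2$ on $(\ker F,\|\cdot\|_1)$.

Theorem~\ref{thm:plank} now gives a single $w\in\ker F$ with $\|w\|_1\le1$ and $|w_i|\ge\tau_2b_i/2$ for all $i$. It is nonzero, and we may scale it up so that $\|w\|_1=1$. Let $\eta_i$ be the sign of $w_i$, with $\eta_i=1$ if $w_i=0$. Since $\sum_iw_iy_i=0$, equation \eqref{eq:weights} gives
\begin{equation}\label{eq:onesided}
\sum_i|w_i|(\eta_iy_i)_+=\frac12\sum_i|w_i||y_i|\ge\frac{\tau_1\tau_2}{6}\sqrt{v^\top Mv}.
\end{equation}

\step{Step 3: sampling.}
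Draw indices $i_1,\dots,i_D$ independently with probabilities $|w_i|$. By symmetrization and contraction, with independent uniform signs $\xi_l$,
\[
\E\sup_{\|v\|\le1}\Big(\sum_i|w_i|(\eta_iy_i)_+-\frac1D\sum_{l=1}^D(\eta_{i_l}y_{i_l})_+\Big)
\le\frac2D\,\E\Big\|\sum_{l=1}^D\xi_l\eta_{i_l}f_{i_l}\Big\|\le\frac2{\sqrt D}.
\]
Fix a sample for which the supremum is at most $2/\sqrt D$, let $S$ be its set of indices, and apply \eqref{eq:onesided}.
\end{proof}

Taking $M=I/n$ and $D$ large already gives $\cm^\pm(F)\ge\tau_1\tau_2/(6\sqrt n)$. We now remove the dependence on $n$.

\subsection{The Cubic Bound}

\begin{theorem}[Optimal signs]\label{thm:best}
There is an absolute constant $c>0$ such that every frame of unit vectors with $\tau_2>0$ satisfies
\[
\frac{c\,\tau_2^3}{\sqrt{\log(2/\tau_2)}}\ \le\ \frac{c\,\tau_1^2\tau_2}{\sqrt{\log(2/\tau_2)}}\ \le\ \cm^\pm(F)\ \le\ \tau_2 .
\]
\end{theorem}

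\begin{proof}
By Lemma~\ref{lem:upper} and $\tau_1\ge\tau_2$, only the middle inequality needs proof.

\step{Step 1: parameters.}
For a large absolute constant $K\ge400$, set
\[
r=\Big\lceil\frac K{\tau_1^2\tau_2}\Big\rceil,\quad D=r^3,\quad\gamma=\frac1{2r},\quad
\Lambda=\log(2rD^4),\quad\sigma^2=\frac{\tau_1^2}{256\Lambda}.
\]
We have $K\le r\le2K/\tau_2^3$ and $\tau_1\sqrt r\ge\sqrt{K/\tau_2}$. Hence $K$ can be fixed so that, for all frames,
\begin{equation}\label{eq:par}
16\le\Lambda\le\frac{\tau_1\sqrt r}{16},\qquad\Lambda\le C\log(2/\tau_2).
\end{equation}
For a sign vector $\eps$, let $V(\eps)$ be the compact set of unit vectors $v$ for which at most $D$ indices satisfy $\eps_i\ip{f_i}{v}>\gamma$.

\step{Step 2: the badly covered directions cannot always be spread out.}
We claim that for some $\eps$, no finitely supported distribution on $V(\eps)$ has $\|\E vv^\top\|<\sigma^2$.

Suppose otherwise. Choose $\eps$ uniformly, draw $v$ from such a distribution on $V(\eps)$, and multiply both by one independent uniform sign. Since $V(-\eps)=-V(\eps)$, the resulting pair satisfies the hypotheses of Lemma~\ref{lem:key} with $g_{i,\pm1}=\pm f_i$. In addition, $\E v=0$ and $\|\E vv^\top\|<\sigma^2$.

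Lemma~\ref{lem:key} controls the indices outside $J$. For $p\in J(v^a)$ we have
\[
\ip{g_p}{U}\le1+Y_{a,p},\qquad Y_{a,p}=\sum_{b\ne a}\ip{g_p}{v^b}.
\]
For fixed $a,p$ and $0<\lambda\le1$, the inequality $e^x\le1+x+x^2$ for $x\le1$ gives $\E e^{\lambda Y_{a,p}}\le e^{r\lambda^2\sigma^2}$. The set $J(v^a)$ has at most $D^4$ elements and is independent of the other copies. By Jensen's inequality,
\[
\E\max_a\max_{p\in J(v^a)}(Y_{a,p})_+
\le\frac1\lambda\log\big(1+rD^4e^{r\lambda^2\sigma^2}\big)
\le\frac\Lambda\lambda+r\lambda\sigma^2 .
\]
Take $\lambda=16\Lambda/(\tau_1\sqrt r)$, which is at most one by \eqref{eq:par}. The right-hand side is then $\tau_1\sqrt r/8$. Since $\max_p\ip{g_p}{U}\ge\tau_1\|U\|$, Lemmas~\ref{lem:sum} and~\ref{lem:key} give
\[
\frac{\tau_1\sqrt r}4\le\E\max_{p\in P}\ip{g_p}{U}\le29+1+\frac{\tau_1\sqrt r}8 .
\]
Thus $\tau_1\sqrt r\le240$, contradicting \eqref{eq:par}. This proves the claim.

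\step{Step 3: one quadratic form detects them all.}
Fix $\eps$ as in the claim. If $V(\eps)$ is empty, then $\cm(\eps F)\ge\gamma\ge\tau_1^2\tau_2/(4K)$ and we are done.

Otherwise, every $\Sigma$ in the compact convex set $\conv\{vv^\top:v\in V(\eps)\}$ has $\|\Sigma\|\ge\sigma^2$. Now $\|\Sigma\|$ is the maximum of $\tr(M\Sigma)$ over positive semidefinite $M$ of trace one. The minimax theorem therefore gives one such $M$ with
\begin{equation}\label{eq:M}
v^\top Mv\ge\sigma^2\qquad\text{for all }v\in V(\eps).
\end{equation}

\step{Step 4: repair.}
Apply Lemma~\ref{lem:few} to $M$ and $D$. Give $f_i$ the sign $\eta_i$ for $i\in S$, and the sign $\eps_i$ for $i\notin S$. Let $v$ be a unit vector.

If $v\notin V(\eps)$, then more than $D$ indices satisfy $\eps_i\ip{f_i}{v}>\gamma$. One of them lies outside $S$, so its sign is unchanged. Recall that $\gamma\ge\tau_1^2\tau_2/(4K)$.

If $v\in V(\eps)$, then by \eqref{eq:M} some $i\in S$ satisfies
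\[
\big(\eta_i\ip{f_i}{v}\big)_+\ge\frac{\tau_1^2\tau_2}{96\sqrt\Lambda}-\frac2{r^{3/2}}\ge\frac{\tau_1^2\tau_2}{200\sqrt\Lambda}.
\]
The last inequality uses $1/r\le\tau_1^2\tau_2/400$ and $r\ge\Lambda$. The theorem follows from \eqref{eq:par}.
\end{proof}

\section{Frames That Lose Cosine Measure}\label{sec:examples}

\subsection{The Exponent Three Is Optimal}

\begin{theorem}\label{thm:cube}
For every integer $q\ge2$, there is a frame of unit vectors with
\[
\tau_2\ge\frac1{21q}\qquad\text{and}\qquad\cm^\pm(F)\le\frac9{q^3}.
\]
\end{theorem}

We describe the frame through its linear dependences. Each vector takes part in a short dependence. But once the signs are fixed, some vector has only a tiny coefficient in every non-negative dependence.

\begin{proof}
\step{Step 1: the frame.}
Index the coordinates of $\R^m$ by the integer triples $i=(a,b,j)$ with
\[
1\le a,b\le q+1,\qquad1\le|a-b|\le2,\qquad-q\le j\le q .
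\]
Thus $m\le4(q+1)(2q+1)\le15q^2$. For $\lambda\in\R^{q+1}$, define $w(\lambda)\in\R^m$ by
\[
w(\lambda)_{a,b,j}=\lambda_a-\frac jq\lambda_b,
\]
and let $R$ be the range of this linear map. Pairing $j$ with $-j$ gives
\begin{equation}\label{eq:norms}
\|w(\lambda)\|_1\ge(2q+1)\|\lambda\|_1,\qquad\|w(\lambda)\|^2\ge(2q+1)\|\lambda\|^2 .
\end{equation}
Let $u_i$ be the projection of the $i$th coordinate vector onto $R^\perp$. Since $|w(\lambda)_i|^2\le2\|\lambda\|^2$, we have $1\ge\|u_i\|^2\ge1-2/(2q+1)\ge3/5$. The vectors $f_i=u_i/\|u_i\|$ form a frame for $R^\perp$.

\step{Step 2: the lower bound on $\tau_2$.}
Let $y\in R^\perp$ be a unit vector, so that $|\ip{f_i}{y}|\ge|y_i|$. Let its largest coordinate in absolute value have index $i=(a,b,j)$, and let $\theta$ be the second largest absolute value. The vector $w(e_a)$ is orthogonal to $y$, has $i$th coordinate one, and has $\ell_1$ norm at most $8(2q+1)\le20q$. Hence $|y_i|\le20q\theta$, and $1\le(400q^2+m)\theta^2$. Therefore $\tau_2\ge1/(21q)$.

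\step{Step 3: every chamber is thin.}
Let $\mathcal C=\{\lambda:\eps_iw(\lambda)_i>0\text{ for all }i\}$ be nonempty. We claim that there is an index $i$ with
\begin{equation}\label{eq:thin}
|w(\lambda)_i|\le\frac6{q^2}\|\lambda\|_1\qquad\text{for all }\lambda\in\mathcal C .
\end{equation}
The forms with $j=0$ fix the sign of each $\lambda_a$ on $\mathcal C$. Changing the sign of a coordinate permutes the forms up to sign, so we may assume $\lambda>0$ on $\mathcal C$.

For $1\le|a-b|\le2$, the order of $\lambda_a$ and $\lambda_b$ is constant on $\mathcal C$. The ratio of the smaller to the larger stays in one interval $(j/q,(j+1)/q)$. Put $\mu_a=\max(\lambda_a,\lambda_{a+1})$ for $1\le a\le q$. Each $\mu_a$ is one fixed coordinate throughout $\mathcal C$, and the indices of the coordinates $\mu_b$ and $\mu_{b+1}$ differ by at most two.

Fix $\lambda^0\in\mathcal C$, with corresponding values $\mu^0_b$, and let $a$ minimize $\mu^0_a$. For any $\lambda\in\mathcal C$, the confinement of the ratios gives
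\[
|\mu_b\mu^0_{b+1}-\mu_{b+1}\mu^0_b|\le\frac1q\max(\mu_b,\mu_{b+1})\max(\mu^0_b,\mu^0_{b+1}).
\]
Dividing by $\mu^0_b\mu^0_{b+1}$, we obtain
\[
\Big|\frac{\mu_b}{\mu^0_b}-\frac{\mu_{b+1}}{\mu^0_{b+1}}\Big|\le\frac{\mu_b+\mu_{b+1}}{q\mu^0_a}.
\]
Sum these inequalities from $a$ to an index at which $\mu$ is smallest, and multiply by $\mu_a^0$. This gives
\[
\mu_a\le\min_b\mu_b+\frac2q\sum_b\mu_b\le\frac3q\sum_b\mu_b\le\frac6q\|\lambda\|_1 .
\]
Finally, let $i$ index the form that marks the lower end of the ratio interval for the pair $\{a,a+1\}$. Then $0<w(\lambda)_i<\mu_a/q$ on $\mathcal C$, which proves \eqref{eq:thin}.

\step{Step 4: the upper bound on $\cm^\pm$.}
Suppose $\cm(\eps F)=\gamma>0$. For each $i$, the vector $-\gamma\eps_if_i$ lies in $\conv(\eps F)$. Rewriting this dependence in terms of the $u_l$ gives $w^{(i)}\in R$ with
\[
\eps_lw^{(i)}_l\ge0\ \text{ for all }l,\qquad|w^{(i)}_i|\ge\gamma,\qquad
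\|w^{(i)}\|_1\le(1+\gamma)\sqrt{5/3}\le3 .
\]
Summing over $i$ shows that the chamber $\mathcal C$ of $\eps$ is nonempty. Each $w^{(i)}$ comes from a point in its closure, where \eqref{eq:thin} still holds. For the index $i$ in \eqref{eq:thin}, equation \eqref{eq:norms} gives
\[
\gamma\le\frac6{q^2}\cdot\frac3{2q+1}\le\frac9{q^3}.\qedhere
\]
\end{proof}

\subsection{The Loss at High Multiplicity}

One might expect the loss to disappear when every direction is covered very many times. It does not.

\begin{theorem}\label{thm:multi}
Let $0<t<1/4$, and let $k$ be any positive integer.
\begin{enumerate}
\item There are frames with $\tau_k\ge t$ for which random signs give $\cm(\eps F)\le2t^2$ with probability arbitrarily close to one.
\item There is a frame with $\tau_k\ge t$ and $\cm^\pm(F)\le8t^{3/2}$.
\end{enumerate}
\end{theorem}

Both constructions use the following way of covering all directions away from a prescribed set.

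\begin{lemma}\label{lem:complete}
Let $W$ be a finite set of unit vectors in $\R^n\subset\R^{n+1}$, let $0<t\le1/2$, and let $\gamma>0$. There is a finite family $G$ of unit vectors in $\R^{n+1}$ such that:
\begin{enumerate}
\item[(a)] $|\ip{g}{w}|\le\gamma$ for all $g\in G$ and $w\in W$;
\item[(b)] every unit vector $v\in\R^{n+1}$ has $\ip{g}{v}>t$ for some $g\in G$, or $|\ip{w}{v}|>\gamma/(2t)$ for some $w\in W$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose the unit vector $v$ has $|\ip{w}{v}|\le\gamma/(2t)$ for all $w\in W$. Enlarge the last coordinate of $2tv$ in absolute value, keeping its sign, until the result $g$ is a unit vector. Then $g$ satisfies (a), and $\ip{g}{v}\ge2t$. The set of such $v$ is compact, so finitely many vectors $g$ suffice.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
For the first part, apply Lemma~\ref{lem:complete} with $W=\{e_1,\dots,e_n\}$ and $\gamma=2t^2$. Let $F$ consist of $k$ copies of $W\cup G$. Then $\tau_k\ge t$ by (b). If the $k$ copies of some $e_a$ receive the same sign $\eta$, then the direction $-\eta e_a$ shows that $\cm(\eps F)\le2t^2$. This has probability $1-(1-2^{1-k})^n$, which tends to one as $n\to\infty$.

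For the second part, put $x=2\sqrt t$, and fix an integer $\ell\ge\max(t^{-2},k/t)$. By Ramsey's theorem~\cite{Ramsey}, there is $N$ such that every two-coloring of the $(\ell-1)$-subsets of $\{1,\dots,N\}$ is constant on those contained in some $\ell$-set.

Choose unit vectors $\phi_0,\phi_1\in\R^2$ with inner product $x$. For $A\subseteq\{1,\dots,N\}$, let $\Phi(A)$ be the $N$-fold tensor product whose $a$th factor is $\phi_1$ if $a\in A$ and $\phi_0$ otherwise. Then
\[
\ip{\Phi(A)}{\Phi(B)}=x^{|A\triangle B|}.
\]
Below, $A$ ranges over $(\ell-1)$-sets and $B$ over $\ell$-sets. Apply Lemma~\ref{lem:complete} to $W=\{\Phi(B)\}$ with $\gamma=x^3=8t^{3/2}$. Let $F$ consist of all the $\Phi(A)$ together with $k$ copies of $G$.

Given any signs, there is a set $B$ such that all $\Phi(A)$ with $A\subset B$ have the same sign $\eta$. These signed vectors have negative inner product with $-\eta\Phi(B)$. Every other vector of $F$ has absolute inner product at most $x^3$ with $\Phi(B)$. Hence $\cm^\pm(F)\le8t^{3/2}$.

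It remains to check that $\tau_k\ge t$. If $\ip{g}{v}>t$ for some $g\in G$, the $k$ copies of $g$ suffice. Otherwise, $|\ip{\Phi(B)}{v}|>4\sqrt t$ for some $B$. The centroid $z=\ell^{-1}\sum_{A\subset B}\Phi(A)$ satisfies
\[
\|z-x\Phi(B)\|^2=\frac{1-x^2}{\ell}\le t^2 ,
\]
so $|\ip{z}{v}|\ge8t-t\ge2t$. All inner products are at most one in absolute value. Therefore at least $t\ell\ge k$ of the sets $A\subset B$ have $|\ip{\Phi(A)}{v}|\ge t$.
\end{proof}

Two gaps remain. We do not know whether the factor $\sqrt{\log(2/\tau_2)}$ in Theorem~\ref{thm:best} is needed. At high multiplicity, the exponent for random signs is exactly $2$, but for optimal signs we have only placed it between $3/2$ and $2$.

\appendix
\section{Proof of Lemma~\ref{lem:sum}}

\begin{proof}
Let $U=\sum_av^a$ and $\mu=\|\E v^1\|$. Jensen's inequality gives $\E\|U\|\ge r\mu$, which settles the case $\mu\ge1/4$.

Now suppose $\mu<1/4$, and let $(\tilde v^a)$ be an independent copy of $(v^a)$. The differences $v^a-\tilde v^a$ are independent and symmetric, and
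\[
\E\|v^a-\tilde v^a\|\ge\E\|v^a-\E v^a\|\ge1-\mu>\frac34 .
\]
Insert independent signs $\xi_a$, and apply \eqref{eq:rad} followed by the Cauchy--Schwarz inequality:
\[
2\,\E\|U\|\ge\E\Big\|\sum_a\xi_a(v^a-\tilde v^a)\Big\|
\ge\frac1{\sqrt{2r}}\sum_a\E\|v^a-\tilde v^a\|
\ge\frac{3\sqrt r}{4\sqrt2}\ge\frac{\sqrt r}2 .\qedhere
\]
\end{proof}

\end{document}
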